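\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cA}{\mathfrak{A}}
\newcommand{\avr}{\mathsf{AV@R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\so}{\preccurlyeq}

\begin{document}

\title{\bf Kusuoka Representations on Spaces with Atoms:\\ Exact Range of Validity and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of Kusuoka's theorem survives on an arbitrary probability space, for real valued law invariant coherent risk measures on $L_p$, $1\le p<\infty$. The answer is governed by one explicit index $N$, which compares each atom with the part of the space that is finer than this atom. The Kusuoka representation generated by the dual set is exact, for all such risk measures and all random variables with at most $k$ values, if and only if $k\le N$. In particular, Kusuoka's theorem holds precisely on nonatomic spaces and on finite spaces with equal probabilities.

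Further, over losses in $[0,1]$, the worst case distance from such a risk measure to those having a Kusuoka representation lies between $cN^{-3}$ and $CN^{-2}$, with absolute constants. The exponent $3$ is attained. For large $N$ the upper bound holds as a relative error for all nonnegative losses.
\end{abstract}

\section{Introduction}

Kusuoka's theorem \cite{Kus} on law invariant coherent risk measures assumes a nonatomic probability space (see also \cite{JST,PR}). Scenario models, lattice distributions and empirical distributions all have atoms. The theorem is known to remain true for finitely many equally likely scenarios, and to fail for two unequally likely ones \cite[p.~63]{PR}. Pichler and Shapiro \cite[Section 3]{PS} took up the general case. They gave a sufficient condition for the theorem to hold, and counterexamples when the values of a random variable on the atoms of one size can be read off its distribution. For an individual risk measure, existence of a Kusuoka representation is equivalent to consistency with second order stochastic dominance (Leitner \cite{Lei}; cf.\ \cite{Dana,NR}). This leaves open what law invariance by itself implies on a given space. The recent account \cite[Section 4]{BBP} records the same two positive cases and a two point counterexample. We answer the question for every probability space, in an exact and in an approximate form.

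\medskip
Let $(\Omega,\mathcal F,P)$ be any probability space, with events identified up to null sets, and let $\Z:=L_p(\Omega,\mathcal F,P)$, $p\in[1,\infty)$. A functional $\rho:\Z\to\R$ is a \emph{coherent risk measure} \cite{ADEH} if it is monotone, convex, positively homogeneous and satisfies $\rho(Z+a)=\rho(Z)+a$ for $a\in\R$. It is then continuous, and
\[
\rho(Z)=\max_{\zeta\in\cA}\E[\zeta Z]
\]
for a bounded set $\cA\subset\Z^*$ of densities, the dual set \cite{RS}. It is \emph{law invariant} if $\rho(Z)$ depends only on the distribution of $Z$. \emph{The letter $\rho$ always stands for a real valued law invariant coherent risk measure.}

Write $Z\dn$ for the right continuous nonincreasing rearrangement of $Z$ on $[0,1)$, and
\[
\varphi_Z(t):=\int_0^tZ\dn(s)\,ds=t\,\avr_{1-t}(Z),
\]
where $\avr$ is the Average Value-at-Risk. We write $Y\so X$ if $\varphi_Y\le\varphi_X$; this is the increasing convex order. In the terminology of \cite{PS}, $\rho$ is \emph{regular} if it has a Kusuoka representation
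\[
\rho(Z)=\sup_{\mu\in\mathfrak M}\int\avr_\alpha(Z)\,d\mu(\alpha),\qquad Z\in\Z,
\]
with a set $\mathfrak M$ of probability measures on $[0,1)$. Regular risk measures are monotone with respect to $\so$. Rearranging the dual set gives the \emph{Kusuoka envelope}
\begin{equation}\label{env}
\bar\rho(Z):=\sup_{\zeta\in\cA}\int_0^1\zeta\dn(t)Z\dn(t)\,dt .
\end{equation}
It is regular, because each integral in \eqref{env} is a mixture of $\avr$'s (cf.\ \cite[Section 2]{PS}). Kusuoka's theorem is the statement that $\rho=\bar\rho$.

For the probability $\theta$ of an atom, let $\Omega_\theta$ be the union of the nonatomic part and of all atoms of probability less than $\theta$, and put $m(\theta):=P(\Omega_\theta)$. If $\Omega$ consists of finitely many atoms whose probabilities are integer multiples of the smallest one, let $u$ be this smallest probability. In all other cases let $u:=0$. The \emph{index} of the space is
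\begin{equation}\label{index}
N:=\max\left\{1,\ \left\lfloor\,\inf_{\theta>u}\frac{m(\theta)-u}{\theta-u}\right\rfloor\right\},
\end{equation}
where $\theta$ runs over the probabilities of atoms and $\inf\emptyset=\infty$.

Our first result (Theorem \ref{th-exact}) is that $\rho(X)=\bar\rho(X)$ for every $\rho$ and every $X$ with at most $k$ values if and only if $k\le N$. The second (Theorem \ref{th-dist}) concerns the worst case distance to the regular risk measures,
\[
\Delta:=\sup_\rho\ \inf_{\varrho\text{ regular}}\ \sup_{0\le Z\le1}|\rho(Z)-\varrho(Z)|.
\]
We show that $cN^{-3}\le\Delta\le CN^{-2}$ on every space, with no assumption on a Lipschitz constant of $\rho$. Thus $\Delta\to0$ along a sequence of spaces exactly when $N\to\infty$. It is not enough that the atoms become small.

Three classical circles of ideas are related to the proofs. The resonant probability spaces, on which the Hardy--Littlewood bound can always be approached by rearranging, are the nonatomic and the equiprobable finite ones \cite[Chapter 2]{BS}. Failure of resonance does not directly give a nonregular $\rho$, since a supremum over rearrangements of $Z$ then need not be convex in $Z$. Extreme points of $\so$-type orbits may be averaged on atoms \cite{DHS}; our argument removes such atoms by using law invariance. Finally, comparing an atom with the smaller ones goes back to Kakeya \cite{Kak}, and appears as atom-swarming in Mackenzie's work on qualitative probability \cite{Mac}.

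\medskip
Section \ref{sec-exact} proves exactness up to the index. Section \ref{sec-non} constructs nonregular risk measures beyond it, and Section \ref{sec-dist} estimates $\Delta$. Examples follow in Section \ref{sec-ex} and concluding remarks in Section \ref{sec-con}.

\section{Exactness of Kusuoka representations}\label{sec-exact}

Put $\Gamma:=u\mathbb Z$ if $u>0$ and $\Gamma:=\R$ if $u=0$. The probability of every event belongs to $\Gamma$. We write $\E[Z;S]$ for $\E[Z\ind_S]$. A restriction $Z|_S$ is rearranged on $[0,P(S))$, and $\so$ is understood accordingly.

We use the following standard construction. Fix a random variable $\xi$ that is uniform on $(0,1)$ on the nonatomic part and takes distinct integer values on the atoms. Given an event $S$ and a random variable $\zeta$, order $S$ lexicographically by $(-\zeta,\xi)$, and let $t(\omega)$ be the probability of the points of $S$ strictly preceding $\omega$. An atom $A\subset S$ occupies the interval $[t(A),t(A)+P(A))$, and $t$ carries the nonatomic part of $P|_S$ to Lebesgue measure on the rest of $[0,P(S))$. We call this the \emph{layout} of $S$ by $\zeta$. The \emph{pull-back} $\hat w$ of a function $w$ on $[0,P(S))$ equals $w(t(\omega))$ on the nonatomic part, and on each atom it equals the mean of $w$ over the interval of that atom. Then
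\begin{equation}\label{pull}
\E[\zeta\hat w;S]=\int_0^{P(S)}(\zeta|_S)\dn\, w\,dt .
\end{equation}
The pull-back $Y$ of $X\dn$ satisfies $Y\so X$. Together with the Hardy--Littlewood inequality this gives
\begin{equation}\label{env2}
\bar\rho(X)=\sup\{\rho(Y):Y\in\Z,\ Y\so X\}.
\end{equation}
Hence $\bar\rho$ is the smallest regular majorant of $\rho$, and $\rho$ is regular iff $\rho=\bar\rho$.

\begin{definition}
Let $k\ge1$ be an integer. An event $S$ is {\rm $k$-rich} if
\[
P(S\cap\Omega_\theta)\ge k(\theta-u)+u
\]
whenever $S$ contains an atom of probability $\theta>u$.
\end{definition}

If $S$ is $k$-rich, so is each $S\cap\Omega_\theta$. For $k\ge2$, the space $\Omega$ is $k$-rich iff $k\le N$. The next lemma is Kakeya's greedy argument with several bins.

\begin{lemma}\label{lem-div}
Let $S$ be $k$-rich, and let $c_0,\dots,c_k\in\Gamma$ be nonnegative with sum $P(S)$. Then $S$ has a partition into events of probabilities $c_0,\dots,c_k$.
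\end{lemma}

\begin{proof}
Put the atoms of $S$, largest first, into bins of capacities $c_0,\dots,c_k$. When an atom of probability $\theta>u$ arrives, the free capacities lie in $\Gamma$ and their sum is at least
\[
\theta+P(S\cap\Omega_\theta)\ge(k+1)(\theta-u)+2u .
\]
So one of them is at least $\theta$. An atom of probability $u$ always fits. The nonatomic part fills the capacities that remain.
\end{proof}

We state the main step for an event $S$ rather than for $\Omega$, as this is needed in Section \ref{sec-dist}.

\begin{proposition}\label{pr-local}
Let $S$ be $k$-rich and let $X,Y\in\Z$ agree outside $S$. If $X$ takes at most $k$ values on $S$ and $Y|_S\so X|_S$, then $\rho(Y)\le\rho(X)$.
\end{proposition}

\begin{proof}
Decreasing $k$ if necessary, let $X$ take on $S$ the values $x_1>\dots>x_k$ with probabilities $c_1,\dots,c_k$. For a measurable map $\pi$ from $S$ to the unit simplex of $\R^k$, let $X_\pi$ equal $\sum_ix_i\pi_i$ on $S$ and $X$ elsewhere. Call $\pi$ an \emph{allocation} if $\E[\pi_i;S]=c_i$ for all $i$, if $\pi$ takes only vertices on the nonatomic part, and if $P(A)\pi_i(A)\in\Gamma$ for all atoms $A\subset S$. An atom is \emph{split} if $\pi(A)$ is not a vertex. An allocation splits no atom of probability $u$.

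To \emph{sort} $\pi$ on an event $E\subset S$ by $\zeta$, lay out $E$ by $\zeta$ and replace $\pi_1,\dots,\pi_k$ on $E$ by the pull-backs of the indicators of consecutive intervals of lengths $\E[\pi_1;E],\dots,\E[\pi_k;E]$. Afterwards at most $k-1$ atoms of $E$ are split. If these lengths lie in $\Gamma$, the last two requirements on an allocation hold on $E$. By \eqref{pull}, sorting does not decrease any of the quantities $\E[\zeta(\pi_1+\dots+\pi_j);E]$, and hence does not decrease $\E[\zeta X_\pi]$. We sort by a density $\zeta\in\cA$ attaining $\rho(X_\pi)$, so that $\rho(X_\pi)$ does not decrease either.

If instead $\zeta$ attains $\rho(Y)$, then sorting any allocation on all of $S$ gives an allocation $\pi$ with
\[
\E[\zeta X_\pi;S]=\int(\zeta|_S)\dn(X|_S)\dn\ge\int(\zeta|_S)\dn(Y|_S)\dn\ge\E[\zeta Y;S].
\]
Thus $\rho(Y)\le M$, where $M$ is the supremum of $\rho(X_\pi)$ over all allocations. We show that $M=\rho(X)$.

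By law invariance, $\rho(X_\pi)$ depends only on the values $\pi(A)$ on atoms and on the probabilities of the $k$ vertices on the nonatomic part. These data range over a compact subset of a countable product of simplices. The dependence is continuous, as one sees by realizing the vertices on consecutive intervals of values of $\xi$ and using dominated convergence. The function
\[
\Phi(\pi):=\sum_{A\text{ split}}P(A)^2
\]
is lower semicontinuous. So among the allocations attaining $M$ there is one, $\pi$, that minimizes $\Phi$. It has finitely many split atoms, since otherwise sorting on their union would reduce $\Phi$.

Suppose that there is a split atom. Let $A$ be a smallest one, of probability $\theta>u$. On $S\cap\Omega_\theta$ the map $\pi$ takes only vertices, and by $k$-richness it takes one of them with probability at least $\theta$. Assign this vertex to $A$. By Lemma \ref{lem-div}, we can redefine the map on $S\cap\Omega_\theta$ so that it takes the old value $\pi(A)$ on an event $E$ of probability $\theta$, takes vertices on the rest of $S\cap\Omega_\theta$, and has the same distribution on $S$ as before. The risk is still $M$. Since $\theta\pi_i(A)\in\Gamma$ for the old value, sorting on $E$ yields an allocation, which again attains $M$. The split atom $A$ has been replaced by finitely many smaller ones of total probability at most $\theta$. This reduces $\Phi$, a contradiction.

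Hence no atom is split. Then $X_\pi$ has the distribution of $X$, and $M=\rho(X)$.
\end{proof}

\section{Nonregular risk measures}\label{sec-non}

We now show that one more value is too many. All risk measures constructed in this paper are finite on $L_1$, so they serve for every $p$.

Call the probability $\theta$ of an atom \emph{isolated} if $m(\theta)>0$ and no event in $\Omega_\theta$ has probability $\theta$.

\begin{lemma}\label{lem-iso}
If some $\theta$ is isolated, there are $\rho$ and indicator functions $Y\so X$ with $\rho(Y)-\rho(X)=1/2$.
\end{lemma}

\begin{proof}
Let $D$ be the union of the atoms of probability $\theta$, let $A$ be one of them, and fix $B\subset\Omega_\theta$ with $0<P(B)<\theta$. No event in $\Omega\setminus D$ has probability $\theta$. The range of a finite measure is closed \cite{Hal}, so for some $\delta\in(0,P(B)]$ no event in $\Omega\setminus D$ has probability in $[\theta,\theta+\delta]$. Let $w:=1/(2\theta)$ on $D$ and $w:=1/\delta$ elsewhere. The coherent risk measure
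\[
Z\mapsto\max\{\E[\zeta Z]:0\le\zeta\le w,\ \E[\zeta]=1\}
\]
is the Choquet integral with respect to $v(E):=\min\{1,\E[w;E]\}$. It is law invariant if $v(E)$ depends only on $P(E)$, which we check in three cases.

If $P(E)<\theta$, then $E$ avoids $D$ and $v(E)=\min\{1,P(E)/\delta\}$. If $\theta\le P(E)\le\theta+\delta$, then $E$ contains exactly one atom of $D$ and $v(E)=\min\{1,1/2+(P(E)-\theta)/\delta\}$. If $P(E)>\theta+\delta$, then $E$ contains two atoms of $D$ or $P(E\setminus D)>\delta$, so $v(E)=1$.

Finally $\ind_B\so\ind_A$, while $v(B)=1$ and $v(A)=1/2$.
\end{proof}

Suppose that no $\theta$ is isolated. Then $m(\theta)\ge\theta$ whenever $m(\theta)>0$. If $m(\theta)=0$, the space is finite and, by induction, every atom has probability a multiple of $\theta$; thus $\theta=u$. So the infimum in \eqref{index} is at least $1$. If $N<\infty$, it follows that $\Omega$ is $N$-rich and has an atom $A$ of probability $\theta>u$ with
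\begin{equation}\label{crit}
N(\theta-u)+u\le m(\theta)<(N+1)(\theta-u)+u .
\end{equation}
In this situation an atom cannot in general be recognized from the distribution of a random variable. It can be recognized near a suitably chosen distribution. The next lemma turns such local information into a risk measure. A set is called law invariant if membership depends only on the distribution.

\begin{lemma}\label{lem-cut}
Let $0\le X,Y\le1$ and $t\in(0,1)$ satisfy $\E[Y]=\E[X]$, $\varphi_Y(t)=\varphi_X(t)$ and $\delta:=\varphi_X(t)/t-\E[X]>0$. Put
\[
\C_0:=\{Z\in L_1:\varphi_Z\le\varphi_X\text{ on }[t/2,1]\}.
\]
Let $G$ be a coherent risk measure on $L_1$, not necessarily law invariant, and let $G(X)\le\gamma<G(Y)$. If $\C:=\{Z\in\C_0:G(Z)\le\gamma\}$ is law invariant, then there is $\rho$ with
\[
\rho(Y)-\rho(X)\ge\delta\,(G(Y)-\gamma)/3 .
\]
\end{lemma}

\begin{proof}
The set $\C$ is given by constraints $G_i(Z)\le c_i$ with $c_i\in[0,1]$, where the $G_i$ are $G$ and the $\avr_{1-s}$, $s\in[t/2,1]$. Put $c:=\E[X]+\delta/2$ and
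\[
\rho(Z):=\inf_{\lambda>0}\sup_i\{G_i(Z)-\lambda(c_i-c)\}.
\]
The constraints with $s=t$ and $s=1$ have $c_i-c=\pm\delta/2$. So $\rho(Z)$ lies between the average of these two $G_i(Z)$ and $\sup_iG_i(Z)<\infty$. It is sublinear, monotone and translation equivariant. It is law invariant because
\[
\rho(Z)=\inf\{r:\ c+(Z-r)/\lambda\in\C\text{ for some }\lambda>0\}.
\]
In particular $\rho(X)\le c$. Let $\e:=G(Y)-\gamma$. For $Z=Y$ and $\lambda=1+\eta$, the two constraints above and the constraint on $G$ show that the supremum is at least
\[
c+\max\{|\eta|\delta/2,\ \e-|\eta|\}\ge c+\e\delta/3 .\qedhere
\]
\end{proof}

\begin{proposition}\label{pr-sharp}
If $N<\infty$, there are $\rho$ and $Y\so X$ with $\rho(Y)>\rho(X)$, where $X$ takes at most $N+1$ values and $Y$ at most $N+2$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem-iso} we may assume that no probability is isolated. Take $A$ and $\theta$ as in \eqref{crit} and put $k:=N+1$. By Lemma \ref{lem-div}, $\Omega_\theta$ has a partition $L_1,\dots,L_k$ with $0<P(L_i)<\theta$. Indeed, \eqref{crit} gives $0<m(\theta)<k\theta$ if $u=0$, and $ku\le m(\theta)\le k(\theta-u)$ if $u>0$.

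Fix $1=x_1>\dots>x_k=0$ and $\alpha\in\Gamma\cap(0,\theta)$. Let $Y$ equal $x_i$ on $L_i$, equal
\[
y:=\big(\alpha x_1+(\theta-\alpha)x_2\big)/\theta
\]
on $A$, and vanish elsewhere. In the distribution of $Y$, replace the mass $\theta$ at $y$ by additional masses $\alpha$ at $x_1$ and $\theta-\alpha$ at $x_2$. By Lemma \ref{lem-div} the result is the distribution of a random variable $X$, and $Y\so X$. Let $0=t_0<t_1<\dots<t_{k+1}=1$ be the endpoints of the steps of $Y\dn$. Then $t_2=t_1+\theta$, and $\varphi_X=\varphi_Y$ outside $(t_1,t_2)$. We apply Lemma \ref{lem-cut} with $t=t_1$.

For an atom $B$ of probability $\theta$ let
\begin{align*}
\psi_B(Z)&:=\max\{\E[\chi Z]:0\le\chi\le\ind_{\Omega\setminus B},\ \E[\chi]=t_1\}\\
&\phantom{:}=\inf_x\{xt_1+\E[(Z-x)_+]-\theta(Z(B)-x)_+\}.
\end{align*}
This number is determined by $Z(B)$ and the distribution of $Z$. Moreover,
\begin{equation}\label{psi}
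\psi_B(Z)\le\varphi_Z(t_1),\qquad\psi_B(Z)+\theta Z(B)\le\varphi_Z(t_2),
\end{equation}
with equalities for $Z=Y$ and $B=A$. Define the coherent risk measure
\[
G(Z):=\frac{\max_B\{2\psi_B(Z)+\theta Z(B)\}+\sum_{j=3}^{k+1}\varphi_Z(t_j)}{t_1+\dots+t_{k+1}} .
\]
By \eqref{psi}, $G\le G(Y)$ on $\C_0$.

Suppose that $Z_n\in\C_0$ and $G(Z_n)\to G(Y)$, with maximizing atoms $B_n$. Then \eqref{psi} forces $\varphi_{Z_n}(t_j)\to\varphi_Y(t_j)$ for all $j$, and $Z_n(B_n)\to y$. On $[t_{j-1},t_j]$ with $j\ne2$, the concave function $\varphi_{Z_n}$ converges to the affine function $\varphi_Y$ at the endpoints and does not exceed it at the midpoint. It therefore converges on the whole interval, and its derivative converges in the interior. Thus $Z_n\dn\to Y\dn$ a.e.\ outside $(t_1,t_2)$. The atom $B_n$ supplies the remaining mass $\theta$ near $y$, so $Z_n\to Y$ in distribution.

Choose $\eta>0$ so small that the $\eta$-neighborhoods of the values of $Y$ are disjoint, that $P(L_i)+k\eta<\theta$ for all $i$, and that no atom has probability in $(\theta,\theta+\eta]$. By the preceding paragraph there is $\gamma<G(Y)$ with the following property. If $Z\in\C_0$ and $G(Z)>\gamma$, with maximizing atom $B$, then $|Z(B)-y|<\eta$, and the probabilities that $Z$ and $Y$ give to each of these neighborhoods differ by at most $\eta$. In particular $G(X)\le\gamma$.

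Let $Z'$ have the distribution of such a $Z$. The events $\{|Z'-x_i|<\eta\}$, $i<k$, have probability less than $\theta$, so they lie in $\Omega_\theta$. The part of $\Omega_\theta$ outside them has probability at most $P(L_k)+k\eta<\theta$. The event $\{Z'=Z(B)\}$ is disjoint from them and has probability in $[\theta,\theta+\eta]$. It is thus not contained in $\Omega_\theta$, and so it contains an atom of probability exactly $\theta$. Hence $G(Z')\ge G(Z)>\gamma$. This shows that $\C_0\setminus\C$, and with it $\C$, is law invariant. Lemma \ref{lem-cut} completes the proof.
\end{proof}

By \eqref{env2}, Proposition \ref{pr-local} with $S=\Omega$ and Proposition \ref{pr-sharp} give our first main result; the case $k=1$ is trivial.

\begin{theorem}\label{th-exact}
Let $(\Omega,\mathcal F,P)$ have index $N$, let $p\in[1,\infty)$, and let $k\ge1$ be an integer. The following are equivalent.
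\begin{itemize}
\item[\rm(i)] $\rho(X)=\bar\rho(X)$ for every law invariant coherent $\rho:L_p\to\R$ and every $X$ with at most $k$ values.
\item[\rm(ii)] $k\le N$.
\end{itemize}
Moreover, if $N<\infty$, there is such a $\rho$ with which no regular risk measure agrees on all random variables having at most $N+2$ values.
\end{theorem}

Simple random variables are dense, and $\rho$ and $\bar\rho$ are continuous. Also, $N=\infty$ iff no atom has probability greater than $u$. We obtain a converse of Kusuoka's theorem.

\begin{cor}
Every law invariant coherent $\rho:L_p\to\R$, $p\in[1,\infty)$, is regular if and only if the space is nonatomic or consists of finitely many atoms of equal probability.
\end{cor}

\section{Distance to regular risk measures}\label{sec-dist}

We begin with the lower bound. Atoms of nearly equal probability can nearly replace each other, so the construction of Proposition \ref{pr-sharp} has to be made robust.

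\begin{proposition}\label{pr-lower}
There is an absolute constant $c>0$ such that, if $N<\infty$, there are $\rho$ and $0\le X,Y\le1$ with $Y\so X$ and $\rho(Y)-\rho(X)\ge cN^{-3}$.
\end{proposition}

\begin{proof}
Again assume that no probability is isolated, and take $A$ and $\theta$ as in \eqref{crit}. Then $\theta\le m(\theta)<(N+1)\theta$. Let $\theta'$ be the smallest probability of an atom that exceeds $\theta/2$. Since $\theta'>u$, we have $m(\theta')\ge\theta'>\theta/2$.

Divide $\Omega_\theta$ into groups. Each atom of probability greater than $\theta/4$ is a group. From the rest, remove groups of probability in $[\theta/4,\theta/2]$ until less than $\theta/4$ is left. As $m(\theta')>\theta/2$, some group has probability at most $\theta/2$. Let $B$ be its union with what was left, so that $P(B)=\beta\theta$ with $1/4\le\beta<3/4$. Put $L_1:=A\cup B$. Let $L_2,\dots,L_J$ be the other groups, followed by $\Omega\setminus(A\cup\Omega_\theta)$ if this event is not null. Then $2\le J\le4N+4$.

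Put $t_j:=P(L_1)+\dots+P(L_j)$, $t_0:=0$ and $I_j:=[t_{j-1},t_j)$. Let $Y$ equal $y_j:=1-j/J$ on $L_j$, and let
\[
X:=Y+\eta(\beta^{-1}\ind_B-\ind_A),\qquad\eta:=1/(1000J).
\]
Then $0\le X\le1$, $Y\so X$, $\varphi_X=\varphi_Y$ on $[t_1,1]$, and $\varphi_X(t_1/2)=(y_1+\eta)t_1/2$.

Call an atom \emph{large} if its probability exceeds $0.9\,\theta$, and let $H(Z)$ be the maximum of $Z$ over the large atoms. Define
\[
G(Z):=\frac1W\Big(\theta H(Z)+\sum_{j<J}\varphi_Z(t_j)\Big),\qquad W:=\theta+\sum_{j<J}t_j\le J(N+2)\theta .
\]
This is a coherent risk measure with $G(Y)-G(X)=\theta\eta/W$. Let $G'$ be defined like $G$, with $Z\dn(\tau)$ in place of $H(Z)$, where $\tau:=7\theta/8\ge t_1/2$. Then $G'$ is law invariant and $G\le G'$. Take $\C_0$ as in Lemma \ref{lem-cut} with $t=t_1$. We claim that
\begin{equation}\label{claim}
Z\in\C_0\ \text{ and }\ G'(Z)>G(X)\quad\Longrightarrow\quad G(Z)=G'(Z).
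\end{equation}

For such $Z$ we have $Z\dn(\tau)\le\varphi_Z(t_1/2)/(t_1/2)\le y_1+\eta$. So the nonnegative numbers $e_j:=\varphi_X(t_j)-\varphi_Z(t_j)$, $1\le j<J$, have sum less than $2\eta\theta$. Lay out $\Omega$ by $Z$. If $t_j$ is interior to the interval of an atom, let $d_j$ be its distance to the nearer end of that interval; otherwise let $d_j:=0$. With $x:=\min\{d_j,\theta/4\}$, the function $\varphi_Z$ is affine on $[t_j-x,t_j+x]$ and lies below $\varphi_X$ there. The slope of $\varphi_X$ drops at $t_j$ by at least $999\eta$. Hence $e_j\ge999\eta x/2$, and it follows that $\sum_jd_j<\theta/200$.

From the intervals of the large atoms cut off these end pieces of length $d_j$. What remains of each such interval lies in a single $I_j$, the \emph{home} of the atom. If a large atom $A'$ has home $I_j$, then $P(A')-|I_j|$ is at most the length cut off from $A'$. So the intervals $[\,|I_j|,P(A'))$ have total length less than $\theta/200$, and some $s\in(0.9\,\theta,\theta)$ belongs to none of them. Put $K:=\{j:P(L_j)\le s\}$. No atom of probability greater than $s$ has a home $I_j$ with $j\in K$.

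The complement of all atoms of probability greater than $s$ is exactly $E:=B\cup\bigcup_{j\in K}L_j$. The set $I_1\cup\bigcup_{j\in K}I_j$ has length $P(E)+\theta$, so it cannot be filled by $E$ and the end pieces. Therefore some large atom has home $I_1$. Its interval lies in $[0,1.755\,\theta)$ and is longer than $0.9\,\theta$, so it contains $\tau$. Thus $H(Z)\ge Z\dn(\tau)$, which proves \eqref{claim}.

By \eqref{claim}, on $\C_0$ the inequalities $G\le G(X)$ and $G'\le G(X)$ are equivalent. So Lemma \ref{lem-cut} applies with $\gamma=G(X)$ and $\delta=y_1-\E[Y]$. At least half of the $L_j$ have $y_j\le y_1/2$. Each of these has probability at least $\theta/4$, and each of the others at most $7\theta/4$. Hence $P(Y\le y_1/2)\ge1/8$ and $\delta\ge1/32$. We obtain
\[
\rho(Y)-\rho(X)\ge\frac{1}{96000\,J^2(N+2)}\ge cN^{-3}.\qedhere
\]
\end{proof}

We turn to the upper bound. Proposition \ref{pr-local} handles about $N$ values at a time. A relative error of order $N^{-2}$ may require that many values on \emph{each} scale of tail probabilities. We therefore work on a few scales at a time, and keep the values belonging to the other scales on events of exactly matching probability.

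\begin{proposition}\label{pr-upper}
There is an absolute constant $C$ such that, if $2^{21}\le N<\infty$, then $\bar\rho(X)\le(1+CN^{-2})\rho(X)$ for every $\rho$ and every nonnegative $X\in\Z$.
\end{proposition}

\begin{proof}
Put $J:=\lfloor2^{-14}N\rfloor\ge128$. Let $X,\zeta\ge0$ be simple, with $\zeta$ dominated by an element of $\cA$, and put $f:=X\dn$ and $g:=\zeta\dn$. By monotone convergence it suffices to prove
\begin{equation}\label{goal}
\rho(X)\ge(1-200J^{-2})\int_0^1fg\,dt .
\end{equation}
Note that $m(\theta)\ge N\theta/2$ for every atom of probability $\theta>u$. All subsets of $[0,1)$ in the construction are finite unions of intervals with endpoints in $\Gamma$.

\medskip\noindent\emph{Step 1: blocks and tiles.}
Put $\e_i:=16^{-i}$. If $u=0$, let $n$ be any large integer. If $u>0$, let $n$ be the largest integer with $\e_n\ge200u$; then $\e_n<3200u$, and $n\ge3$ because $Nu\le1$.

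Order $\Omega$ by placing the nonatomic part first, ordered by $\xi$, and then the atoms by nondecreasing probability. Each $\Omega_\theta$ is an initial segment. For $0\le i\le n$ let $F_i$ be the largest initial segment with $r_i:=P(F_i)\le\e_i$. An atom that lies in $F_i$ or immediately follows it has probability $u$ or at most $2\e_i/N$. Hence $r_i\ge0.99\,\e_i$. Call $B_i:=F_i\setminus F_{i+1}$, $i<n$, the \emph{blocks}, and $F_n$ the \emph{core}. If $u>0$, the core consists of atoms of probability $u$.

Partition the blocks and the core into finitely many \emph{tiles} on which $X$ and $\zeta$ are constant. If $u>0$, the tiles are the atoms. If $u=0$, choose the tiles of $B_i$ with probability at most $2\e_i/N$. Arrange the tiles along $[0,1)$ by decreasing $X$, and again by decreasing $\zeta$. A tile $A$ receives intervals $I(A)$ and $I'(A)$ of length $P(A)$, with $f=X(A)$ on $I(A)$ and $g=\zeta(A)$ on $I'(A)$. We call $A$ the \emph{source} of the points of $I(A)$ and the \emph{target} of the points of $I'(A)$.

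Define the \emph{zones} $T_h:=[r_{h+2},r_{h+1})$ for $-1\le h\le n-2$. A tile $A\subset B_i$ is \emph{heavy} if $I(A)$ or $I'(A)$ meets $[0,\e_{i+2})$, and \emph{light} otherwise. The intervals of a light tile of $B_i$ meet only zones with $h\le i$. The heavy tiles of $B_i$ have total probability at most $2(\e_{i+2}+\e_i/200)$, so the light ones have total probability at least $0.9\,\e_i$.

\medskip\noindent\emph{Step 2: parcels and stores.}
A point $t$ is \emph{exceptional} if $t<r_n$ or if its source or target lies in the core. Every other point has one of four \emph{types}, according to whether its source and its target are light or heavy. If it lies in $T_h$ with $h\ge0$, and has source in $B_i$ and target in $B_{i'}$, put
\[
l(t):=\max\{h,\ i-1,\ i'-1\}.
\]
The set $\{t:l(t)=l\}$ has length at most $3\e_{l+1}$.

Let $f_h:=f(r_{h+2})$ and $g_h:=g(r_{h+2})$. Since $f$ and $g$ are monotone, for any $M\ge1$ the zone $T_h$ can be cut into at most $3M$ intervals on which $f$ and $g$ oscillate by at most $f_h/M$ and $g_h/M$. We call this cutting \emph{at resolution $M$}.

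For each $h\ge0$ and each type, run through the stages $l=h,\dots,n-2$. Let $G_{h,l}$ consist of the points of $T_h$ of this type with $l(t)=l$, together with the remainder from the preceding stage. If $2^{l-h}>J$, \emph{discard} $G_{h,l}$, leaving no remainder. Otherwise cut it into cells at resolution $J2^{h-l}$. For each cell, collect unused light tiles of $B_l$ until the next one would make their total probability exceed the length of the cell. Choose a subset $Q$ of the cell whose length equals that total. We call $Q$ a \emph{parcel} with label $(h,l)$, and the union of the collected tiles its \emph{store}. The rest of the cell joins the remainder.

This rest is shorter than the tile that did not fit, and it is empty if that tile has probability $u$. So its length is at most $2\e_l/N$. There are at most $12J2^{h-l}$ cells with label $(h,l)$, over all types. Hence the remainders of stage $l$ have total length at most $48J\e_l/N\le\e_{l+2}$. By induction on $l$,
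\begin{equation}\label{demand}
\sum_{h,\ \text{types}}|G_{h,l}|\le4\e_{l+1}=\e_l/4 .
\end{equation}
In particular the light tiles never run out. The union $R_l$ of the light tiles of $B_l$ outside all stores has $P(R_l)\ge\e_l/2$. This also holds for $R_n:=F_n$.

Declare the remainders of stage $n-2$ exceptional too. The exceptional points then have length at most $4\e_n$. If $u=0$, discard them. If $u>0$, divide them into fewer than $12800$ parcels of the form $[ju,(j+1)u)$. Finally, cut the nonexceptional part of $T_{-1}$ at resolution $J$ into at most $3J$ parcels. The parcels of this paragraph have no store.

Let $\bar f$ equal the mean of $f$ on each parcel and $0$ on the discarded points. On a parcel $Q$, the integral of $g(f-\bar f)$ is unchanged if a constant is subtracted from $g$. It is thus at most $|Q|$ times the product of the two oscillations. So the points put into a parcel or discarded at stage $l$ in zone $h$ contribute at most $4^{l-h}f_hg_h/J^2$ per unit length to $\int g(f-\bar f)$. By \eqref{demand}, the nonexceptional points of $T_h$ contribute at most $6\e_{h+1}f_hg_h/J^2$, and this is also true for $h=-1$. On the disjoint intervals $[r_{h+2}/2,r_{h+2})$, of length at least $\e_{h+1}/33$, we have $fg\ge f_hg_h$. Therefore
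\begin{equation}\label{loss}
\int_0^1g\bar f\,dt\ge(1-200J^{-2})\int_0^1fg\,dt-\kappa_n ,
\end{equation}
where $\kappa_n=0$ if $u>0$ and $\kappa_n=4\e_nf(0)g(0)$ if $u=0$. It remains to show that $\rho(X)\ge\int g\bar f$.

\medskip\noindent\emph{Step 3: a schedule.}
Let $U_0$ be the union of the intervals $I(A)$ of the core tiles. Divide every other $I(A)$ into pieces at the points $r_1,\dots,r_n$. Add these pieces one at a time, obtaining sets $U_0\subset U_1\subset\cdots$ that end with $[0,1)$. First add the pieces of the light tiles, tile by tile, going through the blocks in the order $B_{n-1},\dots,B_0$. Then add the pieces of the heavy tiles from left to right.

At step $s\ge1$, let $A_s$ be the tile whose piece is added. Any other tile $A$ is either \emph{finished}, meaning $I(A)\subset U_{s-1}$, or \emph{untouched}, meaning $I(A)\cap U_s=\emptyset$. A parcel is \emph{stored} if it lies in $U_{s-1}$ and has a store consisting of finished tiles. Let $S_s$ be the union of $A_s$ and the finished tiles, less the stores of the stored parcels. Let $V_s$ be $I(A_s)\cup U_{s-1}$, less the stored parcels. Then $P(S_s)=|V_s|$. With $k:=\lfloor N/64\rfloor$, we claim that
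\begin{equation}\label{sched}
S_s\text{ is $k$-rich, and at most $k-2$ unstored parcels meet }U_s .
\end{equation}

Let $i$ be the index of the block of $A_s$ if $A_s$ is light, and $i:=0$ otherwise. Then $S_s\subset F_i$, and $S_s\supset R_l$ for $i<l\le n$. Consider an atom in $S_s$ of probability $\theta>u$. Either $\Omega_\theta\subset F_n\subset S_s$, or $F_l\subset\Omega_\theta\subset F_{l-1}$ for some $i<l\le n$. In the second case $P(S_s\cap\Omega_\theta)\ge\e_l/2=\e_{l-1}/32$. In both cases
\[
P(S_s\cap\Omega_\theta)\ge m(\theta)/32\ge k\theta ,
\]
so $S_s$ is $k$-rich.

Suppose that $A_s$ is light and that a parcel with label $(h,l)$ meets $U_s$. It contains a point with a light source in a block of index at least $i$. So $l\ge i-1$, and all its sources are light because its points have one type. If $h>i$, all these sources and the store lie in blocks of index at least $h$, so the parcel is stored. Unstored labelled parcels meeting $U_s$ thus have $h\le i$ and $l\ge i-1$. For a given $d=l-h\ge0$ this leaves at most $d+2$ labels. Their number is at most
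\[
12J\sum_{d\ge0}(d+2)2^{-d}=72J .
\]
If $A_s$ is heavy, all light tiles are finished. An unstored labelled parcel meeting $U_s$ then lies in the zone of the current piece, and there are at most $24J$ such parcels. Including the parcels without a store, the count is at most $75J+12800\le k-2$. This proves \eqref{sched}. By symmetry, the same holds for the schedule built from the intervals $I'(A)$.

\medskip\noindent\emph{Step 4: running the schedules.}
If a step function $w$ on $[0,1)$ has the distribution of a random variable on $\Omega$, write $\rho(w)$ for the risk of that variable. Suppose that two step functions $w,w'$, with jumps in $\Gamma$, agree outside $V_s$ and are constant on each stored parcel and on the interval of each untouched tile. Suppose also that each takes at most $k$ values on $V_s$, and that $w'|_{V_s}\so w|_{V_s}$. Copy their common values to the corresponding stores and untouched tiles, which partition $\Omega\setminus S_s$. Realize their restrictions to $V_s$ on $S_s$ by Lemma \ref{lem-div}. Then both risks are defined, and Proposition \ref{pr-local} gives
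\begin{equation}\label{move}
\rho(w')\le\rho(w).
\end{equation}

For the schedule built from the $I(A)$, let $w_s$ equal $f$ outside $U_s$, the mean of $f$ over $Q\cap U_s$ on this set for each parcel $Q$, and $0$ on the discarded points of $U_s$. Then $w_0$ has the distribution of $X$ if $u>0$, and of $X\ind_{\Omega\setminus F_n}$ if $u=0$. The last $w_s$ is $\bar f$. One obtains $w_s$ from $w_{s-1}$ by averaging and lowering inside $V_s$. On $V_s$, each of the two takes only the values $0$, $X(A_s)$, and at most one value for each unstored parcel meeting $U_s$. By \eqref{sched} and \eqref{move}, $\rho(\bar f)\le\rho(w_0)\le\rho(X)$.

Now run the schedule built from the $I'(A)$ backwards. Let $w'_s$ equal $\bar f$ on $U_s$, and on each set $I'(A)\setminus U_s$ the mean of $\bar f$ over this set. The last $w_s'$ is $\bar f$. One obtains $w'_{s-1}$ from $w'_s$ by averaging over $I'(A_s)\setminus U_{s-1}\subset V_s$, and both take at most $k$ values on $V_s$. Hence $\rho(w'_0)\le\rho(\bar f)$.

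On each $I'(A)$ the function $w_0'$ equals the mean of $\bar f$. This includes the core tiles, where $\bar f$ is constant. Let $Z\ge0$ take this value on $A$. Then
\[
\rho(X)\ge\rho(w'_0)=\rho(Z)\ge\E[\zeta Z]=\int_0^1g\bar f\,dt .
\]
Now \eqref{loss} gives \eqref{goal}, after letting $n\to\infty$ if $u=0$.
\end{proof}

The two propositions yield our second main result.

\begin{theorem}\label{th-dist}
There are absolute constants $c,C>0$ such that, for every probability space of index $N$ and every $p\in[1,\infty)$,
\[
cN^{-3}\le\Delta\le\min\{N^{-1},\ CN^{-2}\}.
\]
If $N\ge2^{21}$, then every law invariant coherent $\rho:L_p\to\R$ satisfies
\[
\rho(X)\le\bar\rho(X)\le(1+CN^{-2})\,\rho(X)\qquad\text{for all nonnegative }X\in L_p .
\]
\end{theorem}

\begin{proof}
For $N=\infty$ we have $\rho=\bar\rho$, so let $N<\infty$. A regular $\varrho$ satisfies $\varrho(Y)\le\varrho(X)$ for the pair of Proposition \ref{pr-lower}. It therefore differs from $\rho$ by at least $(\rho(Y)-\rho(X))/2$ at $X$ or at $Y$. This gives the lower bound.

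For $0\le Z\le1$ there is $Z'$ with values in $\{1/N,\dots,1\}$ and $Z\le Z'\le Z+1/N$. By Theorem \ref{th-exact},
\[
\bar\rho(Z)\le\bar\rho(Z')=\rho(Z')\le\rho(Z)+1/N .
\]
Thus $\Delta\le1/N$, which also gives $\Delta\le2^{21}N^{-2}$ for $N<2^{21}$. The rest follows from Proposition \ref{pr-upper}.
\end{proof}

\section{Examples}\label{sec-ex}

The first example shows that the exponent in the lower bound cannot be improved. The second computes the index of some common models.

\subsection{A single atom}

\begin{proposition}
Let the space have exactly one atom, of probability $\theta\le1/20$. Then $N=\lfloor1/\theta\rfloor-1$ and $c\,\theta^3\le\Delta\le36\,\theta^3$.
\end{proposition}

\begin{proof}
Only the upper bound is new. Let $0\le X\le1$ be simple, let $\zeta\in\cA$, and put $f:=X\dn$, $g:=\zeta\dn$. Let $I$ and $I'$ be the intervals of the atom in the layouts by $X$ and by $\zeta$. In $[1/2,1)$ there are at least $1/(4\theta)$ disjoint intervals of length $\theta$ avoiding $I\cup I'$. Since $g\le2$ there, on one of them, $Q$, the oscillations of $f$ and $g$ have sum at most $12\theta$.

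The nonatomic part is $k$-rich for every $k$, so averaging inside it does not increase $\rho$. Average $X$ over the event corresponding to $Q$. Exchange the values on this event and on the atom, which keeps the distribution. The nonatomic part now carries the distribution of $f$ outside $Q$, and we average over the portion corresponding to $I'$.

The result has the distribution of the function $w$ obtained by averaging $f$ over $Q$ and over $I'$. As $w$ is constant on $I'$, its pull-back in the layout by $\zeta$ has this distribution too. Since $g$ is constant on $I'$,
\[
\rho(X)\ge\int_0^1gw\,dt\ge\int_0^1fg\,dt-\theta(6\theta)^2 .
\]
Take the supremum over $\zeta$, and pass to general $X$ by uniform approximation.
\end{proof}

\subsection{Discrete distributions}

Let $P$ be the geometric distribution on $\{0,1,\dots\}$ with mean $\mu>0$. Then $m(\theta)=\mu\theta$ for every atom, so $N=\max\{1,\lfloor\mu\rfloor\}$. The envelope is exact on all losses with at most $\mu$ values, and $\Delta=O(\mu^{-2})$.

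For a Poisson distribution, $0<m(\theta)<\theta$ for the atoms far in the tail. For the binomial distribution with parameters $n\ge3$ and $1/2$, the atoms of probability $\theta=n2^{-n}$ have $m(\theta)=2^{1-n}<\theta$. In both cases Lemma \ref{lem-iso} gives $\Delta\ge1/4$, however large the intensity or the number of trials.

Finally, consider an empirical distribution in which $n_1\ge1$ values occur exactly once and the largest multiplicity is $M\ge2$. Then
\[
\lfloor(n_1-1)/(M-1)\rfloor\le N<\infty .
\]
A sample of size $n\ge4$ with a single tied pair has $N=n-3$. One tie thus invalidates Kusuoka's theorem, but $\Delta$ is only $O(n^{-2})$.

\section{Conclusion}\label{sec-con}

For real valued law invariant coherent risk measures on $L_p$, $1\le p<\infty$, the index \eqref{index} describes what remains of Kusuoka's theorem in the presence of atoms. It is the exact number of values up to which all such risk measures agree with their Kusuoka envelopes. It also determines whether all of them are close to regular ones.

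The exponent $3$ in the lower bound is attained by spaces with one atom. We have not determined the best exponent in the upper bound, and the constants have not been optimized. The case $p=\infty$ is not covered by the positive results, since Proposition \ref{pr-local} uses continuity under dominated convergence.

\end{document}
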